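# The Price of Grouping in Multi-user Co-inference with a Preemptive Batch Processing Server

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge server that runs one deep neural network (DNN) for many users may form new batches at every sub-task. Existing co-inference algorithms instead divide the users into groups and keep each group together to the end of the network. We ask how much faster the server must be for groups to meet all the deadlines that free re-batching can meet, at unchanged user energy. We assume that each user offloads a suffix of the DNN, that latencies are nondecreasing and concave in the batch size, and that the server may interleave groups and preempt batches. For $N$ sub-tasks and $M$ users, the worst-case factor is $(1+o(1))\log_2\min\{N,\log_2M\}$ as this minimum grows. The factor is exactly 1 for constant latencies and lies between 2 and 10 for affine latencies. It is also bounded when all users share a partition point, or when all latencies are multiples of one function. An online grouping rule attains the general bound in order of magnitude, up to a doubly logarithmic term in the spread of the window lengths. Without interleaving, or without preemption, the factor can be polynomially large.

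## I. Introduction

In device-edge co-inference, a mobile device computes the first part of a DNN and sends the intermediate data to an edge server, which computes the rest. A GPU at the server can execute the same sub-task for several users as one batch, usually in much less time than it would need to serve them separately. Since users have different partition points, ready times and deadlines, the server has to decide who shares a batch with whom.

Shi, Zhou, Niu, Jiang and Geng [1] formulated this decision as a user energy minimization problem. Their formulation allows the batches of different sub-tasks to be unrelated. They proved that one batch per sub-task is optimal when the deadlines are equal and latency does not depend on batch size. For the general case, their optimal grouping (OG) algorithm divides the users into groups and runs one batch per sub-task for each group. Xu, Zhou and Niu [2] added GPU frequency scaling and retained OG as the outer algorithm. OG is designed to optimize over groupings, and neither paper bounds the loss caused by using groups.

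The same design choice appears elsewhere. Cang, Chen and Huang [3] schedule batches that traverse the whole model, with affine latency. DySCo [4] merges requests at their deepest partition point and keeps them together from there. In contrast, LazyBatching [5] and DVABatch [6] change the membership of a batch during inference, and measure the gain experimentally. In scheduling theory, the nearest comparisons we know concern makespan: consistent versus variable sublots in flow shops [7], and the loss from using only two or three dispatches in single-stage batching [8]. We know of no worst-case comparison between grouping and re-batching under individual partition points and deadlines.

This paper makes that comparison. Following the resource augmentation approach [9], we define the *price of grouping* as the server speed-up that allows groups to reproduce any schedule. The difficulty is that different sub-tasks favor different batches. One that batches well should gather many users, whereas one that batches poorly should let urgent users go first. A single partition must suit all sub-tasks and respect the server's capacity at all times.

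For suffix offloading, concave latencies and a server that can interleave and preempt, our contributions are as follows.

- The price is 1 for constant latencies, which extends the aggregation result of [1] to arbitrary deadlines. For affine latencies it lies between 2 and 10.
- The general price is $(1+o(1))\log_2\min\{N,\log_2M\}$. It stays bounded if the users share a partition point or the latencies are proportional to one another.
- We give an online rule that forms groups from the time windows alone, with a logarithmic speed guarantee.
- Forbidding groups to overlap, as OG does, can cost a factor $\Omega(N)$. Forbidding preemption can cost $\Omega(M^{1/3})$.

Three proof ideas come from earlier work. Dyadic points of time windows and separation into cost classes are used for joint replenishment by Bosman and Olver [10]. Lemma 1 adapts the shifting argument of linear grouping in bin packing [11]. The counting step in Theorem 4 is the familiar one for 2-hop labels on a path (see [12]).

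Section II gives the model. Section III treats constant and affine latencies, and Section IV treats general latencies and the online case. Section V examines overlap and preemption, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Inference Task Model

The DNN is a sequence of sub-tasks $1,\dots,N$. Once user $m$ has chosen its partition point and local frequency, its energy is fixed, and the server sees a *request*. The request has an *entry point* $n_m$ and a *window* $I_m=[r_m,d_m]$. It needs sub-tasks $n_m,\dots,N$, its upload ends at $r_m$, and its deadline is $d_m$. There are $M$ requests.

### B. Batch Processing Model

A batch of sub-task $n$ with $b$ members needs work $F_n(b)$. Each $F_n$ is nondecreasing and concave on the nonnegative integers, with $F_n(0)=0<F_n(1)$. In particular, it is subadditive. We call $(F_n)$ the *profile*. The profile has *knots* $z_1,\dots,z_K$ if

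$$F_n(b)=a_nb+\sum_{k=1}^K u_{n,k}\min\{b/z_k,1\},\qquad a_n,u_{n,k}\ge0. \tag{1}$$

An *affine* profile, $F_n(b)=u_n+a_nb$ for $b\ge1$, has the single knot 1.

A server of speed $\sigma$ works on one batch at a time and does $\sigma$ units of work per unit time. Finitely many preemptions are allowed. In a *schedule*, each request belongs to one batch of every sub-task it needs, and these batches are executed in order inside its window. An instance is *feasible* if it has a schedule at speed 1. We fix such a schedule and call it the *reference*. The non-preemptive schedules of [1] are a special case.

### C. Grouped Schedules

For a set $S$ of requests, let $S^n$ be the set of its members that need sub-task $n$, and put

$$C(S)=\sum_{n=1}^N F_n(|S^n|).$$

A schedule is *grouped* if the requests are partitioned into groups $S$ and the batches are exactly the nonempty sets $S^n$. Thus a member joins its group at its entry point and stays to the end.

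A *rate* is a nonnegative piecewise constant function of time. A rate $g$ *funds* $S$ if it vanishes outside $\bigcap_{m\in S}I_m$ and $\int g\ge C(S)$. If all groups are funded by rates whose sum never exceeds $\sigma$, then time slicing gives a grouped schedule at speed $\sigma$. We write $|X|$ for the measure of a set of instants and ignore null sets.

We also use Horn's criterion [13]. Independent jobs with time windows can be scheduled preemptively at speed $\sigma$ if and only if, for every interval $T$, the jobs with windows inside $T$ have total work at most $\sigma|T|$. Earliest deadline first (EDF) then succeeds.

### D. Problem Formulation

The *price of grouping* of a class of instances is the infimum of the speeds at which every feasible instance in the class has a grouped schedule. Let $\rho(N,M)$ be the price of the class with at most $N$ sub-tasks and at most $M$ requests.

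Regrouping does not alter the requests, so our upper bounds preserve the energy of every user. The lower bounds also apply to the energy problem of [1], in which users may revise their decisions. Appendix G shows that any set of requests with a non-preemptive reference can be made the unique energy-optimal choice of the users.

## III. Constant and Affine Latencies

**Theorem 1.** *If $F_n(b)=F_n(1)$ for all $n$ and all $b\ge1$, then every schedule can be made grouped by moving requests between its batches and deleting empty batches. The price is therefore 1, and no new preemptions are needed.*

*Proof.* See Appendix A. ∎

When latency grows with batch size, a large group may no longer fit into the common part of its windows. The next lemma repairs this by using time that belongs to individual members. We write $p(S)=\sum_{m\in S}p_m$, and similarly for other weights.

**Lemma 1.** *Let the windows of $S$ have a common point, and let $\theta>0$. Suppose that $s\ge0$ and $p_m\ge0$ satisfy $C(S')\le s+p(S')$ for all $S'\subseteq S$. Let $g$ be a rate on $\bigcap_{m\in S}I_m$, and let $g_m$ be a rate on $I_m$ for each $m\in S$, with*

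$$\int g\ge(1+4\theta)s,\qquad \int g_m\ge(4+2/\theta)p_m.$$

*Then $S$ can be partitioned into groups funded by rates of sum at most $g+\sum_m g_m$.*

**Theorem 2.** *The price of grouping for affine profiles is at least 2 and at most 10.*

*Proof of Lemma 1 and Theorem 2.* See Appendix B. ∎

Consequently, if a measured profile lies between an affine profile and $\gamma$ times that profile, speed $10\gamma$ suffices for any $N$ and $M$.

## IV. Extension to General Latencies

### A. Upper Bound

**Theorem 3.** *Let $K\ge1$. Suppose that a feasible instance has at most $K$ distinct entry points, or that its profile has at most $K$ knots. Then its requests can be partitioned into groups funded at total rate*

$$\log_2K+O\big((\log_2 2K)^{3/4}\big),$$

*where the implied constant is absolute.*

The proof separates the work that a request can pay for alone from the work that it must share. Let $b_{m,n}$ be the size of the reference batch of sub-task $n$ that contains $m$. The *share* of $m$ is

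$$\pi_m=\sum_{n\ge n_m}F_n(b_{m,n})/b_{m,n}.$$

Let $e_m(t)=1/b$ while the reference runs a batch of size $b$ containing $m$, and let $e_m(t)=0$ otherwise. Then $e_m$ vanishes outside $I_m$, and

$$\int e_m=\pi_m,\qquad \sum_m e_m\le1. \tag{2}$$

The shared work can be arranged along $K$ tracks. On each track, a group pays only for its most demanding member.

**Lemma 2.** *Under the hypothesis of Theorem 3, let $0<\delta<1$. Some instants of the reference can be labeled, each with one track $k\in\{1,\dots,K\}$ and one level $y>0$, with levels piecewise linear in time, and numbers $\omega_{m,k}\ge0$ can be chosen, so that:*

*(a) Every set $S$ satisfies $C(S)\le s(S)+\pi(S)/\delta$, where $s(S)=\sum_k\max_{m\in S}\omega_{m,k}$.*

*(b) For all $m$, $k$ and $y\ge0$, the instants of $I_m$ on track $k$ with level in $(y,\omega_{m,k}]$ have measure at least $(1-\delta)\omega_{m,k}-y$.*

By (b), the shared work of a group is at most about the length of the union of its windows. The next lemma schedules such work using about one unit of speed for each doubling of the window length.

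**Lemma 3.** *Let $L\ge1$ be an integer and let $0<\delta\le1/4$. Any finite family of closed intervals of length at least 1 can be partitioned into subfamilies $\mathcal S$ such that each receives work $\min\{|\bigcup\mathcal S|,2^{L+1}\}$ inside $\bigcap\mathcal S$, at total rate at most*

$$\sigma_0=(1+6\delta)(L+7)+4\delta^{-2}+4.$$

Window lengths may span arbitrarily many doublings. We therefore divide the requests into classes and give each class a clock that counts only the levels relevant to it. An instant then contributes to only about $\log_2K$ doublings in all.

*Proof of Lemmas 2 and 3 and Theorem 3.* See Appendix C. ∎

*Remark.* The formulation in [1] also lets a user offload several separate stretches of the DNN. Treat each stretch as a request whose window is its period of service in the reference. Theorem 3 then holds with $K=N$, by taking each sub-task as a block in the proof of Lemma 2.

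### B. Lower Bound

**Theorem 4.** *For every $K\ge1$, there is an instance with $K$ sub-tasks, $K$ knots and at most $(K+1)^{3K+3}$ requests that has a non-preemptive schedule at speed 1, while every grouped schedule needs speed at least $\log_2\big((K+1)/e\big)$.*

*Proof.* See Appendix D. ∎

In this instance, one large batch moves through the network. Users join it at every sub-task, and small sets of urgent users leave it to finish early. The latencies are constructed for the proof and are far from affine. Appendix D also obtains the bound, up to an arbitrarily small loss, with power-law latencies and more requests.

**Corollary 1.** *Let $\mu=\min\{N,\log_2M\}\ge2$. Then*

$$\rho(N,M)=\log_2\mu+O\big((\log_2\mu)^{3/4}\big).$$

**Corollary 2.** *The price is at most an absolute constant if all requests have the same entry point, or if $F_n=\alpha_n\varphi$ for one function $\varphi$ and constants $\alpha_n>0$.*

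*Proof of Corollaries 1 and 2.* See Appendix E. ∎

An unbounded gain from re-batching therefore requires both many partition points and differently shaped latency curves.

### C. Online Solution

Theorem 3 starts from a known reference. Suppose now that the server learns of request $m$, including its deadline, only at time $r_m$. A *dyadic interval* has the form $[j2^h,(j+1)2^h]$ with $j,h\in\mathbb Z$.

> **Algorithm 1: Window-aligned grouping**
> 1. Each request selects a longest dyadic interval inside its window.
> 2. The requests that select $J$ form a group $S_J$.
> 3. The server treats $S_J$ as a job with window $J$ and runs these jobs by EDF.

Every member of $S_J$ has arrived when $J$ begins, so the algorithm is online. It does not use the profile.

**Theorem 5.** *Let $\Delta$ be the ratio of the longest window length to the shortest. Under the hypothesis of Theorem 3, Algorithm 1 meets all deadlines at speed $O(\log_2 2K+\log_2\log_2 4\Delta)$. For an arbitrary feasible instance with $M\ge2$, the same bound holds with $\min\{N,\log_2M\}$ in place of $K$.*

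*Proof.* See Appendix F. ∎

The instance of Theorem 4 has $\Delta=K$. Hence even an offline grouping algorithm cannot improve the order of the dependence on $K$.

## V. Examples

Two examples show that the upper bounds need both interleaving and preemption. Each has a non-preemptive reference.

### A. Groups That May Not Overlap

Let $F_n(b)=1$ for $b\ge1$. One request has entry point 1 and window $[0,2N]$. For $j=1,\dots,N$, a short request has entry point $N$ and window $[2j-2,2j-1]$. Alternating between short requests and the long request gives a grouped schedule at speed 1.

Now require groups to run one after another, as in [1]. While the long request passes through sub-tasks $1,\dots,N-1$, no short request is served. This takes time at least $(N-1)/\sigma$, and every interval of length 3 in $[0,2N]$ contains a short window. Thus $\sigma>(N-1)/3$.

### B. Batches That May Not Be Preempted

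Take an integer $q\ge4$ and put $P=q^3$. Let $N=3$, with $F_1(b)=b$, $F_2(b)=q$ and $F_3(b)=1$ for $b\ge1$. There are $P$ long requests with entry point 1 and window $[0,2P+q+1]$. There are also $P$ short requests with entry point 3 and windows $[2j-2,2j-1]$, $1\le j\le P$. The reference alternates short requests with singleton batches of sub-task 1, and then finishes all long requests together.

Suppose that a non-preemptive grouped schedule has speed $\sigma\le q/3$. A batch of sub-task 1 or 2 lasting at least 3 must start after $2P-3$, so it lies in a final period of length at most $2q$. Each batch of sub-task 2 lasts $q/\sigma\ge3$, so there are at most $2\sigma$ of them. Some group therefore has at least $P/(2\sigma)$ long requests. Its first batch lasts at least $P/(2\sigma^2)\ge9q/2$, which is impossible. Hence $\sigma>q/3=\Omega(M^{1/3})$, even though the profile is affine.

## VI. Conclusion

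For suffix offloading with concave latencies on a preemptive server, we have determined the price of grouping up to lower-order terms. Fixed membership costs at most a constant factor for affine profiles, and grows very slowly in general. Preventing groups from overlapping can cost much more. These results concern the structure of schedules and do not provide an algorithm for the energy-optimal partition points. The exact price for affine profiles remains open, as does the necessity of the term in $\Delta$ for online grouping.

## Appendix A: Proof of Theorem 1

We first remove all splits. For $n=1,\dots,N-1$ in turn, consider each batch $\beta$ of sub-task $n$. Among the batches of sub-task $n+1$ that meet $\beta$, take the one that ends first, and move all members of $\beta$ into it. That batch starts after $\beta$ ends, and no member finishes sub-task $n+1$ later than before. Batch durations do not change, so the schedule remains valid. Every batch of a sub-task $n<N$ is now contained in a batch of sub-task $n+1$.

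We next remove all merges. For $n=N,\dots,2$ in turn, consider each batch $\gamma$ of sub-task $n$. Among the batches of sub-task $n-1$ contained in $\gamma$, if any, move all members into the one that starts last. No member starts sub-task $n-1$ earlier than before, and that batch ends before $\gamma$ starts. Validity and containment are preserved.

Each batch now contains at most one batch of the preceding sub-task. The batches of sub-task $N$ are therefore the groups of a grouped schedule. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

**Lemma 1.** A request with $p_m\ge\theta s$ has $C(\{m\})\le(1+1/\theta)p_m$. It forms a singleton funded by $g_m$.

Let $t_0$ lie in all the windows. Call a remaining request *early* if at least half of $\int g_m$ lies before $t_0$, and *late* otherwise. Sort the early requests by nonincreasing $r_m$. Cut the list into pieces $P_0,P_1,\dots$, closing a piece as soon as its $p$-weight reaches $\theta s$. All pieces have weight below $2\theta s$, and all but the last have weight at least $\theta s$.

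If $P_{i+1}$ exists, the part of $\sum_{m\in P_i}g_m$ before $t_0$ has integral at least

$$(2+1/\theta)\theta s=(1+2\theta)s\ge C(P_{i+1}).$$

It is supported in $[\min_{m\in P_i}r_m,t_0]$, which lies in every window of $P_{i+1}$. It therefore funds $P_{i+1}$.

Treat the late requests symmetrically, sorting them by nondecreasing $d_m$. The union of the two initial pieces has cost at most $(1+4\theta)s$ and is funded by $g$. ∎

**Theorem 2, upper bound.** Put $U_m=\sum_{n\ge n_m}u_n$ and $p_m=\sum_{n\ge n_m}a_n$, so that $C(S)=\max_{m\in S}U_m+p(S)$. Divide each reference batch into a setup part of length $u_n$ and a private part of length $a_n$ for each member. Let $g_m$ equal 10 on the private parts of $m$ and 0 elsewhere. Requests with $U_m=0$ become singletons funded by $g_m$.

After omitting the sub-tasks with $u_n=0$, the setup parts form a schedule with constant latencies. Apply Theorem 1 to it. In each resulting group, the last $U_m$ units of setup work lie in $I_m$ for every member $m$.

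For each integer $i$, let $S$ be the members of such a group with $2^{i-1}<U_m\le2^i$. Let $g$ equal 10 during the group's setup work that lies between $2^{i-1}$ and $2^{i-2}$ units before its end, and 0 elsewhere. This rate is supported in all windows of $S$, and $\int g=\frac52\cdot2^i$. Lemma 1 applies with $s=2^i$ and $\theta=1/3$. All the rates $g$ and $g_m$ have disjoint supports, so speed 10 suffices.

**Theorem 2, lower bound.** Let $\sigma=2-\eta$ with $0<\eta<1$, and put $a=\eta/4$. Take $N=2$, $F_1(b)=1$ and $F_2(b)=ab$. Request $m$ has entry point 1 and window $[0,1+ma]$. One common batch followed by singletons is a reference.

Order the groups of a grouped schedule by completion time. Let the first $j$ groups contain $x_j/a$ requests. One of the requests $1,\dots,x_{j-1}/a+1$ is outside the first $j-1$ groups, so

$$j+x_j\le\sigma(1+a+x_{j-1}).$$

For $Z_j=x_j-j$, this gives $Z_j\le\sigma Z_{j-1}-\eta/2$ with $Z_0=0$. Hence

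$$-j\le Z_j\le-(\eta/2)\sigma^{j-1}.$$

The number of groups is thus at most some $j_0(\eta)$. For the last group, $Ma=x_j\le j\le j_0(\eta)$, which fails for large $M$. ∎

## Appendix C: Proofs of Lemmas 2 and 3 and Theorem 3

**Lemma 2, few entry points.** The entry points cut the used sub-tasks into at most $K$ blocks. Each request needs all or none of a block. Block $k$ will be track $k$. Let $G_k$ be the sum of $F_n$ over the block, and let $\pi_{m,k}$ be the block's contribution to $\pi_m$.

Lay intervals of lengths $F_n(i)-F_n(i-1)$ along $(0,\infty)$, for $n$ in the block and $1\le i\le M$, ordered first by $i$ and then by $n$. Those with $i\le b$ fill $(0,G_k(b)]$. A batch of sub-task $n$ and size $b$ lasts exactly as long as the intervals $(n,1),\dots,(n,b)$ together. Label its instants by their points, preserving measure.

If $m$ does not need the block, put $\omega_{m,k}=0$. Otherwise, let $\beta_m$ be the largest $b\in\{0,\dots,M\}$ with $G_k(b)\ge b\pi_{m,k}/\delta$, and put $\omega_{m,k}=G_k(\beta_m)$.

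Suppose that $b\ge1$ members of $S$ need the block. If $b\le\beta_m$ for one of them, then $G_k(b)\le\omega_{m,k}$. Otherwise $G_k(b)/b<\pi_{m,k}/\delta$ for all of them, so $G_k(b)\le\sum_{m\in S}\pi_{m,k}/\delta$. Summing over blocks proves (a).

Subadditivity gives $F_n(\beta)\le(1+\beta/b)F_n(b)$ for $b\ge1$. The levels in $(0,\omega_{m,k}]$ missed by the batches containing $m$ therefore have measure

$$\sum_{n\text{ in the block}}\big(F_n(\beta_m)-F_n(b_{m,n})\big)^+\le\beta_m\pi_{m,k}\le\delta\omega_{m,k}.$$

These batches run inside $I_m$. Discarding the levels up to $y$ proves (b).

**Lemma 2, few knots.** For track $k$, lay intervals of lengths $u_{N,k},u_{N-1,k},\dots,u_{1,k}$ along $(0,\infty)$ in that order. In each batch of sub-task $n$ with size at least $z_k$, label time $u_{n,k}$ by the corresponding interval. By (1), this can be done disjointly for all $k$.

Let $U_{m,k}=\sum_{n\ge n_m}u_{n,k}$, and let $V_{m,k}$ be the part of this sum with $b_{m,n}<z_k$. Put $\omega_{m,k}=U_{m,k}$ if $V_{m,k}\le\delta U_{m,k}$, and $\omega_{m,k}=0$ otherwise. The batches containing $m$ cover all levels in $(0,U_{m,k}]$ except a set of measure $V_{m,k}$, which gives (b).

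By subadditivity, knot $k$ contributes to $C(S)$ at most

$$\max_{m\in S}\omega_{m,k}+\sum_{m\in S:\,V_{m,k}>\delta U_{m,k}}\frac{U_{m,k}}{z_k}\le\max_{m\in S}\omega_{m,k}+\sum_{m\in S}\frac{V_{m,k}}{\delta z_k}.$$

Since $\pi_m\ge\sum_{n\ge n_m}a_n+\sum_kV_{m,k}/z_k$, (a) follows. ∎

**Lemma 3.** An interval of length at least $2^L$ contains a dyadic interval of length $2^{L-1}$. Group such intervals by a dyadic interval they contain. Rate 4 suffices for all of them.

For a shorter interval $I$, remove length $\delta|I|$ from each end to obtain its closed *core*. The core has length at least $1/2$, so it contains a multiple of $1/2$. The *height* of such a multiple $t$ is the largest $h\in\{-1,\dots,L\}$ with $t\in2^h\mathbb Z$. Choose a point $t$ of greatest height $h$ in the core and call it the *hub* of $I$.

The core lies in $(t-2^h,t+2^h)$. For $h<L$ this holds because both endpoints have greater height, and for $h=L$ it holds because $|I|<2^L$. Hence $|I|\le2^{h+2}$, and all of $I$ is within distance $(1+4\delta)2^h$ of $t$.

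Let $i\ge0$ be the least integer with $|I|>\delta2^{h-i}$, and place $I$ in $\mathcal S_{t,i}$. Every member of $\mathcal S_{t,i}$ contains

$$H_{t,i}=[t-\delta^22^{h-i},\,t+\delta^22^{h-i}].$$

Regard $\mathcal S_{t,i}$ as a job with window $H_{t,i}$ and work $|\bigcup\mathcal S_{t,i}|$. This work is at most $(1+4\delta)2^{h+1}$ for $i=0$, and at most $\delta2^{h-i+2}$ for $i\ge1$. Thus the jobs of one hub have total work at most $(1+6\delta)2^{h+1}$, and each job has work at most $2\delta^{-2}|H_{t,i}|$.

Fix an interval $T$. A job with window in $T$ has its hub in $T$. Points of height $h<L$ are $2^{h+1}$ apart, and points of height $L$ are $2^L$ apart. Hubs in $T$ with $2^h\le|T|$ therefore contribute at most

$$(1+6\delta)\Big((L+3)|T|+\sum_{h:\,2^h\le|T|}2^{h+1}\Big)\le(1+6\delta)(L+7)|T|.$$

At most one hub in $T$ has $2^h>|T|$. The windows of its jobs inside $T$ have geometrically decreasing lengths, so these jobs contribute at most $4\delta^{-2}|T|$. Horn's criterion completes the proof. ∎

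**Theorem 3.** Put $\delta=\min\{1/4,(\log_22K)^{-1/4}\}$ and $L=\lceil\delta^{-3}\rceil$, and apply Lemma 2. Give each request the rate $g_m=(4+2/\delta)e_m/\delta$. If all $\omega_{m,k}$ vanish, then $g_m$ funds $\{m\}$, and we set $m$ aside.

*Classes.* For $c\in\mathbb Z$, let $w_c=2^{cL}$, and let $X_c$ be the set of instants with level in $(\delta w_c/K,\,2w_{c+1}]$. An instant of level $y$ lies in $X_c$ only if $y2^{-L-1}\le w_c<yK/\delta$. Each instant therefore lies in at most

$$\nu=2+\log_2(2K/\delta)/L$$

of these sets. The *class* of $m$ is the largest $c$ with $|X_c\cap I_m|\ge w_c$.

To see that it exists, take any $\omega_{m,k}>0$ and the integer $c'$ with $2w_{c'}<\omega_{m,k}\le2w_{c'+1}$. Lemma 2(b) gives

$$|X_{c'}\cap I_m|\ge(2-3\delta)w_{c'}\ge w_{c'}.$$

Thus $c'$ qualifies, and no $c$ with $w_c>|I_m|$ does. The same argument shows that a request of class $c$ has $\omega_{m,k}\le2w_{c+1}$ for every $k$.

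*Shared work within a class.* Let $S$ consist of requests of class $c$ whose windows have a common point, and let $D$ be the union of these windows. On each track, apply Lemma 2(b) to a member with the largest $\omega_{m,k}$, and sum over the tracks. Taking $y=\delta w_c/K$ gives

$$(1-\delta)s(S)\le|X_c\cap D|+\delta w_c\le(1+\delta)|X_c\cap D|.$$

The set $D$ is the union of at most two of the windows, and each contains less than $w_{c+1}$ of $X_{c+1}$. Taking $y=\delta w_{c+1}/K$ thus gives

$$(1-\delta)s(S)\le|X_{c+1}\cap D|+\delta w_{c+1}\le(2+\delta)w_{c+1}.$$

Together these imply

$$s(S)\le\frac{1+\delta}{1-\delta}\min\{|X_c\cap D|,\,2w_{c+1}\}. \tag{3}$$

*Scheduling.* Give class $c$ the clock $v_c(t)=|X_c\cap(-\infty,t]|/w_c$. Its windows $v_c(I_m)$ have length at least 1. Apply Lemma 3 to them, and convert each resulting rate $\tilde g$ to the real-time rate $\tilde g(v_c(t))\mathbf 1_{X_c}(t)$.

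Each resulting set $S$ then receives work $\min\{|X_c\cap D|,2w_{c+1}\}$ inside the intersection of its real windows. Multiply its rate by $(1+4\delta)(1+\delta)/(1-\delta)$. By (2), (3) and Lemma 2(a), Lemma 1 applies with $\theta=\delta$, $s=s(S)$ and $p_m=\pi_m/\delta$.

All requests are now in funded groups. Since $\sigma_0=(1+O(\delta))L$, the total rate is at most

$$(1+O(\delta))\sigma_0\nu+O(\delta^{-2})=(1+O(\delta))\big(\log_2(2K/\delta)+2L\big).$$

This is $\log_2K+O((\log_22K)^{3/4})$. ∎

## Appendix D: Proof of Theorem 4

Put $q=K^3+1$, $z_n=q^n$ and $\tau=1+1/K$. For $n=1,\dots,K$, let $F_n(b)=\min\{b/z_n,1\}$. For each $1\le i\le j\le K$, create a *bundle* $(i,j)$ of $Kz_j$ requests with entry point $i$ and window $[(i-1)\tau,j\tau]$. There are at most $K^3q^K\le(K+1)^{3K+3}$ requests.

*The reference.* During $[(n-1)\tau,n\tau]$, first run one batch of sub-task $n$ for all bundles with $i\le n\le j$. This takes time 1. Then take the bundles with $j=n$ through the remaining sub-tasks together. They contain at most $K^2z_n$ requests, so this takes time at most

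$$K^2z_n\sum_{n'>n}1/z_{n'}\le K^2/(q-1)=1/K.$$

All deadlines are met without preemption.

*Grouped schedules.* The last batch of a group contains all its members, so their windows share an interval of positive length. Hence some integer $t$ satisfies $i\le t\le j$ for every bundle $(i,j)$ that meets the group. Label the group with such a $t$, and let $S_t$ be the union of the groups labeled $t$. By subadditivity, the total work is at least $\sum_tC(S_t)$.

Bundle $(i,j)$ is spread over at most $K$ labels, all in $[i,j]$. One label $t$ receives at least $z_j$ of its requests. Each of the sub-tasks $i,\dots,j$ then contributes 1 to $C(S_t)$. Therefore

$$\text{for all } i\le j,\text{ some } t\in[i,j]\text{ has } C(S_t)\ge j-i+1. \tag{4}$$

Apply (4) to $[1,K]$, and then recursively on each side of the chosen $t$. This builds a binary tree on $\{1,\dots,K\}$ in which $C(S_t)$ is at least the size of the subtree at $t$. The sum of the subtree sizes equals the sum of the depths, with the root at depth 1. The $v$-th smallest depth is at least $\log_2(v+1)$. Hence

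$$\sum_tC(S_t)\ge\log_2(K+1)!\ge(K+1)\log_2\frac{K+1}{e}.$$

All of this work lies in $[0,K+1]$, which proves the theorem. ∎

*Power laws.* Fix $0<\varepsilon<K^{-2}$ and put $x_K=K^{-2}$. For $n=K,\dots,1$, choose $\gamma_n\in(0,1]$ with $(x_n/K)^{\gamma_n}\ge1-\varepsilon$. If $n>1$, then choose a rational $x_{n-1}\in(0,x_n)$ with $(Kx_{n-1})^{\gamma_n}\le\varepsilon$. Let $M_0$ be a common denominator of the $x_j$. Give bundle $(i,j)$ size $x_jM_0$, and put $F_n(b)=(b/M_0)^{\gamma_n}$.

Every batch has work at most 1, and the departing bundles need at most $\varepsilon$ per remaining sub-task. The reference is thus still valid. Statement (4) holds with a factor $1-\varepsilon$, and so does the lower bound.

## Appendix E: Proofs of Corollaries 1 and 2

**Corollary 1.** If $\mu=N$, the upper bound is Theorem 3. Otherwise, for $0<\varepsilon\le1$, take the knots $\lceil(1+\varepsilon)^i\rceil$ with $0\le i\le\lceil\log_{1+\varepsilon}M\rceil$. Let $\tilde F_n$ interpolate $F_n$ linearly at 0 and at these knots, and be constant afterwards. By concavity, $\tilde F_n$ has the form (1) and $\tilde F_n\le F_n$.

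Each integer $b\in[1,M]$ has a knot $z$ with $z\le b\le(1+\varepsilon)z$. Hence

$$F_n(b)\le(b/z)F_n(z)\le(1+\varepsilon)\tilde F_n(b). \tag{5}$$

The instance is feasible for $\tilde F$, which has $O(\varepsilon^{-1}\log M)$ knots. Apply Theorem 3 to it and multiply the speed by $1+\varepsilon$. Taking $\varepsilon=1/\log_2\mu$ gives the upper bound.

For large $\mu$, the instance of Theorem 4 with $K=\lfloor\mu/(6\log_22\mu)\rfloor$ has at most $N$ sub-tasks and at most $M$ requests. Thus $\rho(N,M)\ge\log_2\mu-O(\log\log\mu)$. Bounded $\mu$ is covered by the error term. ∎

**Corollary 2.** The first case is Theorem 3 with $K=1$. For the second, lay intervals of lengths $\alpha_N,\dots,\alpha_1$ along $(0,\infty)$. Put $m$ in class $i$ if $2^{i-1}<\sum_{n\ge n_m}\alpha_n\le2^i$. For each nonempty class, subdivide the sub-tasks at $2^{i-2}$ and $2^{i-1}$, and subdivide their reference batches in proportion.

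The pieces in $(2^{i-2},2^{i-1}]$ form a chain of total latency $2^{i-2}\varphi$, which every request of class $i$ traverses completely. On the clock that counts only the time spent on this chain, class $i$ is a feasible instance with one entry point. Theorem 3 funds its groups at constant rate for the cost $2^{i-2}\varphi(|S|)$. Four times that rate covers the true cost $C(S)\le2^i\varphi(|S|)$. Different classes use disjoint instants. ∎

## Appendix F: Proof of Theorem 5

Let $\Lambda$ be the number of distinct lengths of selected intervals. Write $5J$ for the interval with the same center as $J$ and five times its length. If $m$ selects $J$, then $I_m$ contains no dyadic interval of length $2|J|$. Hence $|I_m|<4|J|$ and $I_m\subseteq5J$. In particular, $\Lambda\le\log_2\Delta+3$.

Apply Lemma 2 with $\delta=1/2$. Part (b) with $y=0$ gives $\omega_{m,k}\le2|I_m|<8|J|$. Let $Y_J$ be the set of instants of $5J$ with level in $(|J|/(K\Lambda),\,8|J|)$. Applying (b) on each track and then (a), we obtain

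$$C(S_J)\le2|Y_J|+2|J|/\Lambda+2\pi(S_J).$$

Sum this over the selected intervals $J$ inside an interval $T$. All the sets $Y_J$ and all the windows involved lie in $5T$. An instant belongs to $Y_J$ for at most $\log_2(K\Lambda)+4$ lengths, and for at most five intervals of each length. Moreover, $\sum_J|J|\le\Lambda|T|$, and (2) gives $\sum_J\pi(S_J)\le5|T|$. Therefore

$$\sum_{J\subseteq T}C(S_J)\le\big(50\log_2(K\Lambda)+212\big)|T|.$$

By Horn's criterion, EDF succeeds at this speed. For an arbitrary profile, take either $K=N$ or the approximation (5) with $\varepsilon=1$. The groups do not depend on the profile, so the approximation costs only a factor of 2. ∎

## Appendix G: Realizing Requests in the Energy Model

In [1], all tasks arrive at time 0. At frequency $f$, local sub-task $n$ takes time $A_n/f$ and energy $\kappa A_nf^2$. Uploading its output takes time $B_n/R_m^{\mathrm u}$ at power $p_m^{\mathrm u}$.

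Take requests with $r_m\ge0$ and a non-preemptive reference. Fix all frequencies at 1, and put $A_n=A\ge\max_jF_j(1)$ and $B_n=3^{-n}$. For a large $T_0$, give user $m$ the deadline $T_0+d_m$, so that local computing is feasible. Choose $R_m^{\mathrm u}$ so that

$$(n_m-1)A+B_{n_m-1}/R_m^{\mathrm u}=T_0+r_m,$$

and choose $p_m^{\mathrm u}$ so that this upload costs less than $\kappa A$.

Any earlier upload takes time at least $3(T_0-NA)$ and misses the deadline. User $m$ must therefore compute sub-tasks $1,\dots,n_m-1$ locally. Computing any further sub-task costs more than the upload. At every server speed, the energy of the reference is thus attained only by serving the given requests, shifted by $T_0$. ∎
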